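# Robust Matrix Completion from Near-Minimal Samples by Local Conditional Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion is the best-known application of the conditional gradient (CG) method. Its objective is not strongly convex, so the fast CG rates known for the spectrahedron do not directly cover it. The problem is harder still when an adversary overwrites some of the observed entries. For a $\mu$-incoherent $d\times d$ matrix of rank $r$, known fast methods use about $\mu^2r^2d$ entries and tolerate errors in a $1/(\mu r)$ fraction of each row and column, at locations fixed before sampling.

We present a CG variant that recovers the matrix from $O(\mu rd\log^{10}d)$ random entries. An adversary who has seen the sample may overwrite, in every row and column, a fraction

$$\Omega(1/\kappa),\qquad 1\le\kappa\le\mu r,$$

of the observed entries, where $\kappa$ is an efficiently computable fourth-moment parameter of the row and column spaces. The method converges linearly whatever the singular values are, is stable under dense noise, and runs in time nearly linear in the sample size and polynomial in $\mu r$. Taking $\kappa=\mu r$ answers a question of Cherapanamjeri, Gupta and Jain, up to logarithmic factors in the sample size. Random row and column spaces with $r\le\sqrt{d/\log d}$ have $\kappa=O(1)$, so such matrices are recovered from $\tilde O(rd)$ entries of which a *constant* fraction are adversarial.

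## 1 Introduction

Recovering a low-rank matrix from a few of its entries is a basic task in machine learning and signal processing [4]. For a $\mu$-incoherent $d\times d$ matrix of rank $r$, order $\mu rd\log d$ independently sampled entries are necessary [5], and nuclear norm minimization succeeds with almost that few [6]. Fast methods long needed a higher power of $r$ (see [18]), and have only recently reached a linear dependence [3, 28]. These results concern data without gross errors.

The conditional gradient method is attractive for this task because it only multiplies a sparse gradient by vectors and makes low-rank updates [17]. Its standard rate is $1/t$. Garber [12] obtained faster rates over the spectrahedron for strongly convex objectives, by decomposing the optimum into pieces close to those of the current iterate. Linear rates followed under related assumptions [1, 13, 14]. Matrix completion is the motivating example in [12], where it is suggested that restricted strong convexity could replace strong convexity. No fast rate for completion is proved there.

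In *robust* matrix completion, some observed entries are also arbitrarily wrong. If their locations are random, a convex program corrects a constant fraction of them from near-minimal samples, under an additional joint incoherence assumption [7, 21]. For worst-case locations, the standard guarantee allows a $1/(\mu r)$ fraction of each row and column, even under full observation [16]. Cherapanamjeri, Gupta and Jain [8] reach this fraction with $\tilde O(\mu^2r^2d)$ samples, provided the errors are placed independently of the sample; see also [27]. They ask whether the optimal fraction and the optimal sample size can be achieved together.

In this work we answer their question up to logarithmic factors in the sample size, and we go beyond the fraction $1/(\mu r)$. That fraction is unavoidable for block-diagonal matrices, but it is far too pessimistic for typical ones. We show that two different parameters govern the problem: incoherence sets the number of samples, and a fourth-moment parameter sets the number of errors. To our knowledge, this is the first polynomial-time method that corrects a rank-independent fraction of adversarial errors from $\tilde O(rd)$ entries.

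The method works in epochs. Each epoch first moves the current estimate, without looking at the data, so that its unknown error is spread over many entries. Large residuals can then be discarded safely. A local decomposition, in the spirit of [12], places the error in a small explicit convex set. On this set the sampled loss is strongly convex up to a small additive term, and $\tilde O(\mu r)$ CG steps halve the error.

| Method | Entries | Fraction of errors | Error locations |
|---|---|---|---|
| Convex program [7, 21] (joint incoherence) | $\mu rd$ | constant | random |
| Gradient descent [27] | $\mu^2r^2\chi^4d$ | $1/(\mu r^{3/2}\mathrm{poly}(\chi))$ | fixed before sampling |
| Projected gradient [8] | $\mu^2r^2d$ | $1/(\mu r)$ | fixed before sampling |
| Algorithm 1, any incoherent matrix | $\mu rd$ | $1/\kappa\ge 1/(\mu r)$ | chosen after sampling |
| Algorithm 1, random spaces, $r\le\sqrt{d/\log d}$ | $rd$ | constant | chosen after sampling |

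*Table 1: Guarantees for robust matrix completion. Constants, and logarithmic factors in the number of entries, are omitted. The condition number of the matrix is $\chi$.*

Several ingredients come from earlier work. Restarting CG on shrinking sets follows [15]. Our fourth-moment parameter is the semidefinite relaxation of the $2\to4$ norm from [2], and such certificates are a standard tool in robust statistics [19]. The sampling bound uses the chaining method of [24], together with max-norm estimates related to [11]. Residual trimming is a variant of a step in [27]. Our linear oracle adapts filtering by matrix potentials [9, 10].

### 1.1 Paper organization

Section 2 defines the problem and the parameter $\kappa$. Section 3 presents the algorithm and the main result, Theorem 1. Section 4 proves it.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\bullet$ for the matrix inner product. The largest absolute entry of $A$ is $\|A\|_\infty$, and its largest row norm is $\|A\|_{2,\infty}$. A *line* is a row or a column. The spectrahedron $\mathcal S_m$ consists of the $m\times m$ positive semidefinite matrices of trace one.

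We set $L=\log d$ and assume that $d$ exceeds a universal constant. The letter $C$ denotes universal constants that may change from line to line. The least number of $\|\cdot\|_\infty$-balls of radius $u$ that cover a set $\mathcal X$ is $\mathcal N(\mathcal X,u)$.

Running times count operations on real numbers. We treat as exact the SVD of a $d\times m$ matrix, at cost $O(dm^2)$, and the solution of a monotone scalar equation, at the cost of $\tilde O(1)$ evaluations. The notation $\tilde O$ hides factors polylogarithmic in $d$ and in the number of epochs.

We use four standard facts.

- **(F1) Grothendieck's inequality [23].** If $\|A\|_{2,\infty},\|B\|_{2,\infty}\le1$, then $\frac12AB^\top$ is a convex combination of matrices $xy^\top$ with $x,y$ sign vectors.
- **(F2) Dual Sudakov inequality [20, Section 3.3].** If $\Phi$ has $n$ rows, each of norm at most one, then $\log\mathcal N(\{\Phi x:\|x\|\le1\},u)\le C\log(2n)/u^2$.
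- **(F3) Dudley's inequality [26, Theorem 8.1.6].** Let $0\in\mathcal X$, and let $x:\mathcal X\to\mathbb R^n$ satisfy $x(0)=0$ and $\|x(Z)-x(Z')\|\le b\|Z-Z'\|_\infty$. For a uniformly random sign vector $\varepsilon$ and $m\ge1$,
$$\Big(\mathbb E\sup_{Z\in\mathcal X}|\varepsilon^\top x(Z)|^m\Big)^{1/m}\le Cb\Big(\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal X,u)}\,du+\sqrt m\sup_{Z\in\mathcal X}\|Z\|_\infty\Big).$$
- **(F4) Matrix Chernoff bound [25].** Let $X_i\succeq0$ be independent $n\times n$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i\|\le a$. Then $\Pr(\|\sum_iX_i\|\ge t)\le n(ea/t)^{t/b}$ for $t\ge ea$.

### 2.1 Problem setting

The unknown $M\in\mathbb R^{d\times d}$ has rank $r$. Let $U,V\in\mathbb R^{d\times r}$ be orthonormal bases of its column and row spaces. We assume that $M$ is $\mu$-*incoherent*:
$$\|U\|_{2,\infty},\ \|V\|_{2,\infty}\le\rho:=\sqrt{\mu r/d}.$$

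Each position belongs to the sample $\Omega$ independently with probability $p$. For a set of positions $\Gamma$, let $P_\Gamma$ zero the entries outside $\Gamma$, and put
$$\|Z\|_\Gamma:=p^{-1/2}\|P_\Gamma Z\|_F.$$

We are given $\Omega$ and
$$Y=P_\Omega(M+E+S).$$
Here $E$ is dense noise. The matrix $S$ is supported on $\Omega$ and has at most $k$ nonzero entries in each line, of any magnitude. Both may depend on $M$ and $\Omega$. A line contains about $pd$ observed entries, so the fraction of errors is $k/(pd)$.

### 2.2 The kurtosis of a subspace

Let $\mathcal P_m$ be the set of $T\in\mathcal S_{m^2}$ whose entries $T_{(a,b),(a',b')}$ are invariant under all permutations of the four indices.

**Definition 1.** For $W\in\mathbb R^{d\times m}$ with rows $w_i$, and $T\in\mathcal P_m$, let
$$\phi_T(W):=d\sum_{i=1}^d(w_i\otimes w_i)^\top T(w_i\otimes w_i),\qquad \operatorname{kur}(W):=\max_{T\in\mathcal P_m}\phi_T(W).$$

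Thus $\operatorname{kur}(W)$ is the value of a semidefinite program of order $m^2$, whose objective can be formed in time $O(dm^4)$.

**Lemma 1.** The following hold.

1. $d\|Wx\|_4^4\le\operatorname{kur}(W)\|x\|^4$ for every $x$.
2. $\operatorname{kur}(WB)\le\|B\|^4\operatorname{kur}(W)$ for every matrix $B$ with $m$ rows.
3. $\phi_T$ is convex, and $\|\nabla\phi_T(W)\|_F\le4d^{3/2}\|W\|_{2,\infty}^3$.
4. If $W$ has orthonormal columns, then $1\le\operatorname{kur}(W)\le d\|W\|_{2,\infty}^2$.

*Proof.* For part 1, take $T=(x\otimes x)(x\otimes x)^\top$ with $\|x\|=1$. For part 2, note that $(B\otimes B)T(B\otimes B)^\top$ is positive semidefinite and permutation invariant, and has trace at most $\|B\|^4$.

By permutation invariance, the first two derivatives of $(w\otimes w)^\top T(w\otimes w)$ in a direction $h$ are
$$4(h\otimes w)^\top T(w\otimes w)\le4\|h\|\|w\|^3,\qquad 12(h\otimes w)^\top T(h\otimes w)\ge0.$$
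This gives part 3.

In part 4, the lower bound follows from part 1 and the Cauchy–Schwarz inequality. The upper bound follows from $\sum_iw_iw_i^\top\otimes w_iw_i^\top\preceq\|W\|_{2,\infty}^2\,I\otimes I$. ∎

In particular, $\operatorname{kur}(U)$ depends only on the span of $U$ and never exceeds $\mu r$. For random subspaces it is much smaller. The next estimate is essentially from [2], and we include a short proof.

**Lemma 2.** Let $U$ be an orthonormal basis of a uniformly random subspace of dimension $r\le d/16$. With probability at least $1-d^{-10}$,
$$d\|U\|_{2,\infty}^2\le C(r+L),\qquad\operatorname{kur}(U)\le C(1+r^2L/d).$$

*Proof.* We may take $U=G(G^\top G)^{-1/2}$, where $G$ has independent standard Gaussian rows $g_i$. By standard Gaussian tail bounds, with probability at least $1-d^{-11}$ we have $\sigma_{\min}(G)\ge\sqrt d/2$ and $\|g_i\|^2\le C(r+L)$ for all $i$. This proves the first bound.

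Let $\iota=\sum_ae_a\otimes e_a$ and $z_i=g_i\otimes g_i-\iota$. Then $\mathbb Ez_iz_i^\top\preceq2I$. Apply (F4) to the matrices $z_iz_i^\top\mathbf 1\{\|g_i\|^2\le C(r+L)\}$. Outside a further event of probability $d^{-11}$,
$$\Big\|\sum_iz_iz_i^\top\Big\|\le C\big(d+(r+L)^2L\big).$$
Every $T\in\mathcal P_r$ has $\iota^\top T\iota=\operatorname{Tr}T=1$. Hence $(g_i\otimes g_i)^\top T(g_i\otimes g_i)\le2z_i^\top Tz_i+2$, and $\operatorname{kur}(G)\le Cd(d+r^2L)$. By Lemma 1(2), $\operatorname{kur}(U)\le16d^{-2}\operatorname{kur}(G)$. ∎

## 3 Our Approach

### 3.1 Conditional gradient and residual trimming

The usual CG approach minimizes $\|Z-Y\|_\Omega^2$ over a nuclear norm ball. This function has curvature $2/p$ along an observed entry and zero along an unobserved one. Both directions have rank one, so low rank alone does not make the problem well conditioned. We therefore build our feasible sets from a different family of atoms.

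**Definition 2.** Let $\mathcal F$ be the convex hull of the $d\times d$ matrices $Z$ that have two factorizations
$$Z=A_1B_1^\top=B_2A_2^\top,\qquad\|A_1\|_F,\|A_2\|_F\le1,\qquad\|B_1\|_{2,\infty},\|B_2\|_{2,\infty}\le1.$$

The usual treatment of gross errors discards the largest residuals in each line. This is safe when the true error $M-X$ of the iterate $X$ has little weight on any sparse pattern. However, an incoherent matrix of rank $r$ can be supported on a $1/r$ fraction of each line. Even if $M$ is random, $X$ depends on the adversary's data, and $M-X$ may be such a matrix. To pass the fraction $1/r$ we must control the shape of the error as well as its size.

### 3.2 A new method: conditional gradient around a flattened iterate

We control the shape by making the factors of the iterate satisfy nearly the same bounds as $U$ and $V$. By Lemma 1 these bounds are convex constraints. They also hold for the projections of the factors onto the true subspaces. Enforcing them therefore moves the factors closer to those projections.

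An epoch starts with a scale $\delta$ and produces a *flattened* iterate $\tilde X=\tilde U\Sigma\tilde V^\top$. It then searches for the error $M-\tilde X$ using the convex sets
$$\mathcal D:=\{A:\|A\Sigma\|_F\le\delta,\ \|A\|_{2,\infty}\le2\rho\},$$
$$\mathcal K_\lambda:=\{A\Sigma\tilde V^\top+\tilde U\Sigma B^\top+3\lambda\rho\delta\,Q:\ A,B\in\mathcal D,\ Q\in\mathcal F\}.$$
The error lies in $\mathcal K_1$. Our linear oracle for $\mathcal F$ loses a factor $\Lambda$, so the CG iterates lie in $\mathcal K_\Lambda$. The parameters are
$$s=\lceil\log_2(2d)\rceil,\quad J=\lceil1728(s+1)\log(2d)\rceil,\quad\Lambda=43J,\quad N=\lceil(4320\Lambda)^2\mu r\rceil.$$

**Algorithm 1: Robust Local Conditional Gradient**

Input: $\Omega,Y,r,\mu,\kappa,k$, a bound $\theta\ge\|M\|_F$, and an accuracy $\epsilon$.

Set $X\gets0$ and $\delta\gets2\theta$. While $\delta>2\epsilon$, perform the following epoch. Then return $X$.

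1. Let $\hat X=\hat U\Sigma\hat V^\top$ be the SVD of $X$ with all singular values below $\delta/(2\sqrt r)$ removed. If none remain, all terms involving $\Sigma$ are zero.
2. Set $\tilde U\gets\text{Flatten}(\hat U)$, $\tilde V\gets\text{Flatten}(\hat V)$ and $\tilde X\gets\tilde U\Sigma\tilde V^\top$.
3. Scan the entries of $Y-P_\Omega\tilde X$ on $\Omega$ in order of decreasing magnitude. Zero an entry if fewer than $2k$ entries have been zeroed so far in its row, and fewer than $2k$ in its column. Call the result $R$.
4. Set $D_1\gets0$. For $t=1,\dots,N$:
   - $G_t\gets R-P_\Omega D_t$;
   - choose $A_t,B_t\in\mathcal D$ to maximize $G_t\bullet(A_t\Sigma\tilde V^\top+\tilde U\Sigma B_t^\top)$;
   - $W_t\gets A_t\Sigma\tilde V^\top+\tilde U\Sigma B_t^\top+3\Lambda\rho\delta\,\text{Peel}(G_t)$;
   - $D_{t+1}\gets D_t+\frac2{t+1}(W_t-D_t)$.
5. Let $X$ be a best rank-$r$ approximation of $\tilde X+D_{N+1}$, and set $\delta\gets\delta/2$.

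The procedure Peel is the linear oracle for $\mathcal F$, given in Section 4.3.

To define Flatten, let $\Pi$ be the projection onto $\{W:\|W\|_{2,\infty}\le\rho\}$ in the norm $\|W\Sigma\|_F$. It replaces each row $w$ by $(\Sigma^2+\nu I)^{-1}\Sigma^2w$, with the least $\nu\ge0$ that makes the row norm at most $\rho$.

**Algorithm 2: Flatten$(\hat U)$**

Set $W\gets\Pi(\hat U)$ and $\eta\gets\kappa\delta^2/(64(\mu r)^4)$. Repeat:

1. Find $T$ in the set $\mathcal P_m$, where $m$ is the number of columns of $W$, with $\phi_T(W)\ge\operatorname{kur}(W)-\kappa$.
2. If $\phi_T(W)\le2\kappa$, return $W$.
3. Set $W\gets\Pi\big(W-\eta\nabla\phi_T(W)\Sigma^{-2}\big)$.

**Theorem 1 (Main Theorem).** There are universal constants $C_0,c>0$ with the following property. Let $M$ be $\mu$-incoherent of rank $r$, and suppose that
$$\max\{\operatorname{kur}(U),\operatorname{kur}(V)\}\le\kappa\le\mu r,\qquad p\ge\frac{C_0\,\mu r\log^{10}d}{d},\qquad k=\Big\lfloor\frac{c\,pd}{\kappa}\Big\rfloor.$$
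With probability at least $1-d^{-10}$ over $\Omega$, the following holds simultaneously for all $S$ with at most $k$ nonzero entries per line, all $E$, all $\theta\ge\|M\|_F$, and all $\epsilon\in(0,\theta/2]$ with $\epsilon\ge200\|E\|_\Omega$.

With probability at least $1-d^{-10}$ over its own randomness, Algorithm 1 returns a factored matrix $X$ of rank at most $r$ with
$$\|X-M\|_F\le\epsilon.$$
It performs $O(\mu r\log^4d\,\log(\theta/\epsilon))$ CG steps and runs in time
$$\tilde O\Big(\big(pd^2\mu r^2+d\cdot\mathrm{poly}(\mu r)\big)\log(\theta/\epsilon)\Big).$$

Lemma 1(4) and Lemma 2 give two consequences, which we state for $E=0$.

**Corollary 1.** With high probability, any $\mu$-incoherent matrix of rank $r$ is recovered to arbitrary accuracy from $O(\mu rd\log^{10}d)$ random entries, despite adversarial errors in a $c/(\mu r)$ fraction of the observed entries of each line.

**Corollary 2.** Suppose the row and column spaces are each uniformly distributed and $r\le\sqrt{d/\log d}$. With high probability, $M$ is recovered to arbitrary accuracy from $O((r+\log d)\,d\log^{10}d)$ random entries, despite adversarial errors in a universal constant fraction of the observed entries of each line.

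Some remarks are in order.

- The sample size is optimal up to logarithmic factors, even without errors [5]. It does not depend on $\epsilon$ or on the singular values of $M$. Every epoch uses the same sample.

- The dependence on $\kappa$ cannot be improved in general. Let $M$ be block diagonal with $r$ all-ones blocks of side $d/\kappa$. Then $\mu r=\operatorname{kur}(U)=\operatorname{kur}(V)=\kappa$. With high probability, $M$ and $2M$ differ in at most $2pd/\kappa$ observed entries of each line, so no method tolerates a fraction $2/\kappa$.

- Corollary 2 does not require the two subspaces to be independent. It therefore covers positive semidefinite matrices.

- The restriction $r\lesssim\sqrt d$ meets a known computational barrier. Suppose we see $B=[a,G]O$, where $a$ has $\alpha d$ nonzero entries, $G\in\mathbb R^{d\times r}$ is Gaussian and $O$ is orthogonal. Then $BB^\top=GG^\top+aa^\top$ is an instance of our problem with $p=1$ and $k=\alpha d$, and solving it reveals $\pm a$. For constant $\alpha$ and $r\gg\sqrt d$, low-degree polynomial methods fail for this planted sparse vector problem [22]. This is evidence of hardness, not a proof of it.

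- The algorithm recovers $M$ without solving the nuclear norm program, and decomposes only factored matrices of rank $\tilde O(\mu r)$ and matrices of order $\mathrm{poly}(r)$. We have not optimized the constants or the polynomial cost of Flatten, and we make no claim about practical performance.

## 4 Analysis

For a matrix $Z$ and thresholds $w\in\mathbb R_+^{2d}$, define the *excess* matrix by
$$\operatorname{ex}(Z,w)_{ij}:=(|Z_{ij}|-w_i-w_{d+j})_+.$$
The analysis uses two sets that depend on $U$ and $V$ but not on $\Omega$:
$$\mathcal Z:=\{AV^\top+UB^\top+Q:\ \|A\|_F,\|B\|_F\le1/\rho,\ Q\in\mathcal F\},$$
$$\mathcal Z_+:=\{\operatorname{ex}(Z,w):\ Z\in\mathcal Z,\ w\ge0,\ \|w\|\le1\}.$$
The set $\mathcal Z$ is convex and symmetric. Both sets are closed under scaling by numbers in $[0,1]$, and their elements have entries of magnitude at most $3$.

We call an epoch *valid* if it starts with $\operatorname{rank}(X)\le r$ and $\|X-M\|_F\le\delta/2$. Step 1 changes $X$ by at most $\delta/2$ in Frobenius norm, so a valid epoch has $\|\hat X-M\|_F\le\delta$.

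### 4.1 A local decomposition of the error

Fix a valid epoch and set
$$U_*=UU^\top\hat U,\qquad V_*=VV^\top\hat V,\qquad A_*=U_*-\tilde U,\qquad B_*=V_*-\tilde V.$$

**Lemma 3.** Flatten stops after at most $64(\mu r)^4$ updates. Its outputs satisfy $\operatorname{kur}(\tilde U),\operatorname{kur}(\tilde V)\le3\kappa$ and $A_*,B_*\in\mathcal D$.

*Proof.* We treat $\hat U$; the argument for $\hat V$ is the same. Since $\|U^\top\hat U\|\le1$, we have $\|U_*\|_{2,\infty}\le\rho$, and Lemma 1(2) gives $\operatorname{kur}(U_*)\le\kappa$.

Consider $\Psi(W)=\|(W-U_*)\Sigma\|_F^2$. Initially,
$$\Psi(\hat U)=\|(I-UU^\top)(\hat X-M)\hat V\|_F^2\le\delta^2.$$
The projection $\Pi$ never increases $\Psi$, because $U_*$ belongs to the convex set onto which it projects.

Suppose an update is made, and let $G=\nabla\phi_T(W)$. By convexity,
$$G\bullet(W-U_*)\ge\phi_T(W)-\phi_T(U_*)\ge\kappa.$$
Lemma 1(3) and $\|\Sigma^{-1}\|\le2\sqrt r/\delta$ give $\|G\Sigma^{-1}\|_F\le8(\mu r)^2/\delta$. The update therefore decreases $\Psi$ by at least
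$$2\eta\kappa-\eta^2\cdot\frac{64(\mu r)^4}{\delta^2}=\eta\kappa\ge\frac{\delta^2}{64(\mu r)^4}.$$
This bounds the number of updates and shows that $\|A_*\Sigma\|_F\le\delta$. Both $U_*$ and $\tilde U$ have row norms at most $\rho$, so $A_*\in\mathcal D$. The stopping rule gives $\operatorname{kur}(\tilde U)\le3\kappa$. ∎

**Lemma 4 (local decomposition).** In a valid epoch, the error $\Delta:=M-\tilde X$ and the sets $\mathcal K_\lambda$ satisfy:

1. $\Delta\in\mathcal K_1$.
2. $\mathcal K_\lambda\subseteq7\lambda\rho\delta\,\mathcal Z$ for every $\lambda\ge1$.
3. For every $K>0$ there is $w\ge0$ with $\|w\|\le3K\delta\sqrt{\kappa/d}$ and $\|\operatorname{ex}(\Delta,w)\|_F\le\delta/K$.

*Proof.* Let $M_0=UU^\top(M-\hat X)VV^\top$. Then $\|M_0\|_F\le\delta$ and $M=M_0+U_*\Sigma V_*^\top$. Hence
$$\Delta=A_*\Sigma\tilde V^\top+\tilde U\Sigma B_*^\top+\big(A_*\Sigma B_*^\top+M_0\big).\tag{1}$$
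The factorizations $M_0=(M_0V)V^\top=U(M_0^\top U)^\top$ show that $M_0\in\rho\delta\mathcal F$. Likewise, $(A\Sigma)B^\top=A(B\Sigma)^\top$ shows that
$$A\Sigma B^\top\in2\rho\delta\,\mathcal F\qquad\text{for all }A,B\in\mathcal D.\tag{2}$$
Part 1 follows from (1), (2) and Lemma 3.

For part 2, take $A,B\in\mathcal D$ and write
$$A\Sigma\tilde V^\top+\tilde U\Sigma B^\top=(A\Sigma\hat V^\top V)V^\top+U(B\Sigma\hat U^\top U)^\top-A\Sigma B_*^\top-A_*\Sigma B^\top.$$
The two factors in parentheses have Frobenius norm at most $\delta$. By (2), the last two terms sum to an element of $4\rho\delta\mathcal F$. Since $4+3\lambda\le7\lambda$, part 2 follows.

For part 3, regroup (1) as $\Delta=A'V^\top+\tilde UB'^\top$, where
$$A'=M_0V+A_*\Sigma\hat V^\top V,\qquad B'=B_*\Sigma.$$
We have $\|A'\|_F\le2\delta$ and $\|B'\|_F\le\delta$. Let $a_i$ and $b_j$ be the rows of $A'$ and $B'$, and set
$$w_i=K\sqrt{\kappa/d}\,\|a_i\|,\qquad w_{d+j}=K\sqrt{\kappa/d}\,\|b_j\|.$$
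Then $\|w\|\le\sqrt5K\delta\sqrt{\kappa/d}$, and
$$\operatorname{ex}(\Delta,w)_{ij}\le\big(|(Va_i)_j|-w_i\big)_++\big(|(\tilde Ub_j)_i|-w_{d+j}\big)_+.$$
For $u>0$ we have $(|x|-u)_+\le x^2/(4u)$. By Lemma 1(1), whenever $a_i\ne0$,
$$\sum_j\big(|(Va_i)_j|-w_i\big)_+^2\le\frac{\|Va_i\|_4^4}{16w_i^2}\le\frac{\|a_i\|^2}{16K^2}.$$
Rows with $a_i=0$ contribute nothing. Since $\operatorname{kur}(\tilde U)\le3\kappa$, the second term similarly contributes at most $3\|b_j\|^2/(16K^2)$ in column $j$. Thus $\|\operatorname{ex}(\Delta,w)\|_F\le(2+\sqrt3)\delta/(4K)\le\delta/K$. ∎

### 4.2 Restricted strong convexity

We now show that sampling approximately preserves norms uniformly on $\mathcal Z$ and $\mathcal Z_+$. Uniformity allows both the iterates and the adversary to depend on $\Omega$.

**Lemma 5.** For $\mathcal X\in\{\mathcal Z,\mathcal Z_+\}$ and every $u>0$, we have $\log\mathcal N(\mathcal X,u)\le CL^4/u^2$.

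*Proof.* We first prove the bound for $\mathcal F$. For $0\le\ell\le\log_2(2d)$, let $\mathcal A_\ell$ be the set of matrices $xy^\top$ where $x,y\in\{0,\pm1\}^d$ have at most $2^{\ell+1}$ nonzero entries in total. Then $\log|\mathcal A_\ell|\le2^{\ell+1}\log(4d+1)$. We claim that
$$\mathcal F\subseteq\sum_\ell6\cdot2^{-\ell/2}\operatorname{conv}(\mathcal A_\ell).\tag{3}$$

The right side is convex, so it suffices to consider $Z=A_1B_1^\top=B_2A_2^\top$ as in Definition 2. Give row $i$ of $Z$ the weight $\|e_i^\top A_1\|$, and column $j$ the weight $\|e_j^\top A_2\|$. The squares of these $2d$ weights sum to at most $2$. Sort the lines by decreasing weight, and let level $\ell$ consist of positions $2^\ell,\dots,2^{\ell+1}-1$. Every line of level $\ell$ has weight at most $\sqrt2\,2^{-\ell/2}$.

Partition the entries of $Z$ into two rectangles for each $\ell$:

- rows of level $\ell$ with columns of level at most $\ell$;
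- columns of level $\ell$ with rows of level less than $\ell$.

Each rectangle involves fewer than $2^{\ell+1}$ lines. Apply (F1) to the first factorization on the first rectangle, and to the second factorization on the second. Each restriction of $Z$ then lies in $2\sqrt2\,2^{-\ell/2}\operatorname{conv}(\mathcal A_\ell)$. This proves (3).

Next we use Maurey's sampling argument. Write an element of $\mathcal F$ as $\sum_\ell6\cdot2^{-\ell/2}Z_\ell$ with $Z_\ell\in\operatorname{conv}(\mathcal A_\ell)$. Discard the levels with $2^{-\ell/2}\le u/50$. By summing a geometric series, this changes each entry by at most $u/2$.

For each remaining level, replace $Z_\ell$ by the average of
$$n_\ell=\lceil C_1L^22^{-\ell}/u^2\rceil$$
independent random elements of $\mathcal A_\ell$ with mean $Z_\ell$. The change in a fixed entry is a sum of independent centered variables. Their squared ranges sum to at most
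$$\sum_\ell144\cdot2^{-\ell}/n_\ell\le Cu^2/(C_1L).$$
For a large universal $C_1$, Hoeffding's inequality and a union bound show that some outcome changes every entry by at most $u/2$. The possible outcomes thus form a cover of radius $u$. On the remaining levels $n_\ell\le CL^22^{-\ell}/u^2$, so
$$\log\mathcal N(\mathcal F,u)\le\sum_\ell n_\ell\log|\mathcal A_\ell|\le CL^4/u^2.$$

Each entry of $AV^\top/\rho$ is a linear functional of $A$ of norm at most one, and the same holds for $UB^\top/\rho$ as a function of $B$. By (F2), the other two summands of $\mathcal Z$ have log-covering numbers at most $CL/u^2$. Adding three covers of radius $u/3$ proves the bound for $\mathcal Z$.

Finally,
$$\|\operatorname{ex}(Z,w)-\operatorname{ex}(Z',w')\|_\infty\le\|Z-Z'\|_\infty+2\|w-w'\|_\infty.$$
Covering the possible $w$ by (F2) proves the bound for $\mathcal Z_+$. ∎

**Lemma 6.** Let $p$ be as in Theorem 1, and let $\tau=C_2L^3/\sqrt p$ for a suitable universal $C_2$. With probability at least $1-d^{-10}$, every line contains at most $2pd$ elements of $\Omega$, and every $Z\in\mathcal Z\cup\mathcal Z_+$ satisfies
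$$\|Z\|_F\le\max\{\sqrt2\|Z\|_\Omega,\ \tau\},\qquad\|Z\|_\Omega\le\tfrac54\max\{\|Z\|_F,\ \tau\}.\tag{4}$$
On this event, $\|Z\|_\Omega\le3\sqrt{2d}$ for all $Z\in\mathcal Z$.

*Proof.* Let $\mathcal X=\{Z\in\mathcal Z\cup\mathcal Z_+:\|Z\|_F\le\tau\}$ and
$$\xi=\sup_{Z\in\mathcal X}\big|\|Z\|_\Omega^2-\|Z\|_F^2\big|.$$
Use Lemma 5 for $u\ge1/d$, and the grid bound $\log\mathcal N(\mathcal X,u)\le d^2\log(C/u)$ for smaller $u$. Since $\mathcal N(\mathcal X,u)=1$ for $u\ge3$, we get
$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal X,u)}\,du\le CL^3.$$

Put $m=\lceil11L\rceil$ and $\bar\xi=(\mathbb E\xi^m)^{1/m}$. Since $\mathbb E\|Z\|_\Omega^2=\|Z\|_F^2$, symmetrization gives
$$\bar\xi\le2\Big(\mathbb E\sup_{Z\in\mathcal X}\Big|\frac1p\sum_{e\in\Omega}\varepsilon_eZ_e^2\Big|^m\Big)^{1/m},$$
where the $\varepsilon_e$ are independent random signs. For fixed $\Omega$ and $Z,Z'\in\mathcal X$,
$$\frac1p\Big(\sum_{e\in\Omega}(Z_e^2-Z_e'^2)^2\Big)^{1/2}\le\frac{\|Z+Z'\|_\Omega}{\sqrt p}\|Z-Z'\|_\infty\le2\sqrt{\frac{\tau^2+\xi}{p}}\,\|Z-Z'\|_\infty.$$
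Apply (F3) conditionally on $\Omega$, and then Jensen's inequality. If $C_2$ is large enough,
$$\bar\xi\le\frac{CL^3}{\sqrt p}\sqrt{\tau^2+\bar\xi}\le\frac\tau7\sqrt{\tau^2+\bar\xi}.$$
Hence $\bar\xi\le\tau^2/6$. By Markov's inequality, $\xi\le\tau^2/2$ except with probability $3^{-m}\le d^{-12}$.

On this event, (4) is immediate if $\|Z\|_F\le\tau$. Otherwise $\tau Z/\|Z\|_F\in\mathcal X$, so
$$\tfrac12\|Z\|_F^2\le\|Z\|_\Omega^2\le\tfrac32\|Z\|_F^2,$$
and (4) follows again.

By the Chernoff bound, the bound on lines fails with probability at most $2de^{-pd/3}\le d^{-12}$. When it holds, both $\|AB^\top\|_\Omega$ and $\|BA^\top\|_\Omega$ are at most $\sqrt{2d}\,\|A\|_F\|B\|_{2,\infty}$. Applying this to the three summands of $\mathcal Z$ proves the last claim. ∎

### 4.3 Linear optimization over $\mathcal F$

A leading singular vector of the gradient may be concentrated on a few coordinates, in which case it gives a poor atom. The oracle removes such coordinates and tries again. Running the power method from random starts handles all nearly leading directions at once, so few rounds are needed.

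**Algorithm 3: Peel$(G)$, with failure probability $\beta$**

Set $H_1=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$ and $m=\lceil C\log(d/\beta)\rceil$. For $j=1,\dots,J$, stopping early if $H_j=0$:

1. Draw a $2d\times m$ standard Gaussian matrix $\Xi$. Let $B$ and $B'$ be $H_j^s\Xi$ and $H_j^{s+1}\Xi$, each scaled to unit Frobenius norm.
2. Give index $i$ the score $\|e_i^\top B\|^2+\|e_i^\top B'\|^2$. Sort the indices by decreasing score. Let $I_j$ be the shortest initial segment with total score at least $1/144$.
3. Obtain $B_0$ and $B_0'$ by zeroing the rows of $B$ and $B'$ indexed by all but the last element of $I_j$.
4. Let $Q_j$ be the upper right $d\times d$ block of $\sqrt{|I_j|/8}\,\big(B_0B_0'^\top+B_0'B_0^\top\big)$.
5. Obtain $H_{j+1}$ by zeroing the rows and columns of $H_j$ indexed by $I_j$.

Return the $Q_j$ that maximizes $G\bullet Q_j$, or $0$ if $G=0$.

**Lemma 7.** Peel uses $O(L^3\log(d/\beta))$ products of $G$ or $G^\top$ with a vector. It returns a factored matrix $Q\in\mathcal F$ of rank at most $2m$. With probability at least $1-\beta$,
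$$\Lambda\,G\bullet Q\ge G\bullet Z\qquad\text{for all }Z\in\mathcal F.$$

*Proof.* The cost and rank bounds are immediate. The scores sum to $2$, so the last element of $I_j$, and every later index, has score at most $2/|I_j|$. Thus $B_0$ and $B_0'$ have row norms at most $\sqrt{2/|I_j|}$ and Frobenius norms at most one. Each of the two products in step 4 therefore has its upper right block in $\sqrt{2/|I_j|}\,\mathcal F$. It follows that $Q_j\in\mathcal F$.

By the chi-squared tail bound, the following holds with probability at least $1-\beta$. In every round, for every $i$ and for $a\in\{s,s+1\}$,
$$\tfrac12(H_j^{2a})_{ii}\le\tfrac1m\|e_i^\top H_j^a\Xi\|^2\le2(H_j^{2a})_{ii}.\tag{5}$$
Assume (5), and let $\lambda_j=\|H_j\|$. Hölder's inequality gives
$$\frac{\operatorname{Tr}H_j^{2s+2}}{\operatorname{Tr}H_j^{2s}}\ge\Big(\frac{\operatorname{Tr}H_j^{2s+2}}{2d}\Big)^{1/(s+1)}\ge\frac{\lambda_j^2}2.\tag{6}$$

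*The value of $Q_j$.* By (5) and (6),
$$\operatorname{Tr}(B'^\top H_jB)=\frac{\|H_j^{s+1}\Xi\|_F}{\|H_j^s\Xi\|_F}\ge\frac{\lambda_j}3.$$
Step 3 changes each of $B,B'$ by at most $1/12$ in Frobenius norm, so $\operatorname{Tr}(B_0'^\top H_jB_0)\ge\lambda_j/6$. Both $B_0$ and $B_0'$ vanish on the rows removed in earlier rounds, so we may replace $H_j$ by $H_1$ in this trace. Hence
$$G\bullet Q_j=\sqrt{|I_j|/8}\,\operatorname{Tr}(B_0'^\top H_1B_0)\ge\lambda_j\sqrt{|I_j|}/17.\tag{7}$$

*The decay of $H_j$.* Let $\pi_i=(H_j^{2s})_{ii}/\operatorname{Tr}H_j^{2s}$. Since $(H_j^{2s+2})_{ii}\le\lambda_j^2(H_j^{2s})_{ii}$, inequalities (5) and (6) show that the score of $i$ is at most $4\pi_i+8\pi_i$. Thus $\sum_{i\in I_j}\pi_i\ge1/1728$.

Let $v$ range over an orthonormal eigenbasis of $H_{j+1}$ for the subspace of vectors that vanish on $I_j$. By Jensen's inequality,
$$\operatorname{Tr}H_{j+1}^{2s}=\sum_v(v^\top H_jv)^{2s}\le\sum_vv^\top H_j^{2s}v=\sum_{i\notin I_j}(H_j^{2s})_{ii}\le e^{-1/1728}\operatorname{Tr}H_j^{2s}.$$
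Since $\operatorname{Tr}H_1^{2s}\le2d\lambda_1^{2s}$, the choice of $J$ ensures that the final matrix has spectral norm at most $\lambda_1/\sqrt{2d}$. This also holds after an early stop.

*Comparison with $Z$.* Fix $Z\in\mathcal F$ and let $\bar Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. By Definition 2, any $n$ rows of $Z$ form a matrix of nuclear norm at most $\sqrt n$, and so do any $n$ columns. If $P$ is the coordinate projection onto $I_j$, it follows that $\|P\bar Z\|_*\le\sqrt{2|I_j|}$. Also $\|\bar Z\|_*\le2\sqrt d$.

Since $H_j-H_{j+1}=PH_j+(I-P)H_jP$, we obtain
$$(H_j-H_{j+1})\bullet\bar Z\le2\lambda_j\|P\bar Z\|_*\le3\lambda_j\sqrt{|I_j|}.$$
Sum over the rounds, add the contribution of the final matrix, and use (7):
$$2\,G\bullet Z=H_1\bullet\bar Z\le3\sum_j\lambda_j\sqrt{|I_j|}+2\lambda_1\le17(3J+2)\,G\bullet Q\le2\Lambda\,G\bullet Q.\qquad∎$$

### 4.4 Bounding the per-epoch improvement

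We first show that trimming turns gross errors into small noise, provided the true error $\Delta=M-\tilde X$ has a small excess.

**Lemma 8 (trimming).** For every $w\in\mathbb R_+^{2d}$, the matrix $R$ from step 3 of Algorithm 1 satisfies
$$\|R-\Delta\|_\Omega\le6\sqrt{k/p}\,\|w\|+4\|\operatorname{ex}(\Delta,w)\|_\Omega+3\|E\|_\Omega.$$

*Proof.* Let $R^0=P_\Omega(\Delta+E+S)$ be the residual before trimming. Let $\Gamma$ be the set of zeroed positions and $\Gamma_S$ the support of $S$.

Each position in $\Gamma_S\setminus\Gamma$ was kept because one of its two lines already had $2k$ zeroed entries. Assign the position to such a line. A line receives at most $k$ positions. If it receives any, it has at least $k$ uncorrupted zeroed entries, each at least as large in magnitude as every entry assigned to it. Every entry lies on two lines, so
$$\|R^0\|_{\Gamma_S\setminus\Gamma}^2\le2\|R^0\|_{\Gamma\setminus\Gamma_S}^2.\tag{8}$$

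Obtain $\Delta^0$ by clipping each $\Delta_{ij}$ to magnitude at most $w_i+w_{d+j}$. Then $|\Delta-\Delta^0|=\operatorname{ex}(\Delta,w)$ entrywise. Put
$$a=\sqrt{k/p}\,\|w\|,\qquad b=\|\operatorname{ex}(\Delta,w)\|_\Omega+\|E\|_\Omega.$$
We have $\|R^0-\Delta^0\|_{\Omega\setminus\Gamma_S}\le b$.

The sets $\Gamma$ and $\Gamma\cup\Gamma_S$ have at most $2k$ and $3k$ elements per line, respectively. Since $(\Delta^0_{ij})^2\le2w_i^2+2w_{d+j}^2$,
$$\|\Delta^0\|_\Gamma\le2a,\qquad\|\Delta^0\|_{\Gamma\cup\Gamma_S}\le\sqrt6\,a.$$
Using (8), we get
$$\|R-\Delta^0\|_\Omega\le\|\Delta^0\|_{\Gamma\cup\Gamma_S}+\|R^0\|_{\Gamma_S\setminus\Gamma}+\|R^0-\Delta^0\|_{\Omega\setminus\Gamma_S}\le\sqrt6\,a+\sqrt2(2a+b)+b.$$
Adding $\|\Delta^0-\Delta\|_\Omega=\|\operatorname{ex}(\Delta,w)\|_\Omega$ proves the lemma. ∎

We now fix the constants. Let $K=540$ and $c=(1944K)^{-2}$. Since
$$\Lambda\rho\tau\le CL^5\sqrt{\mu r/(pd)}\le C/\sqrt{C_0},$$
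we may choose the constant $C_0$ of Theorem 1 so that
$$3K\rho\tau\le1/K,\qquad14\Lambda\rho\tau\le1/8.\tag{9}$$

**Lemma 9 (one epoch).** Assume the event of Lemma 6. Consider a valid epoch with $\delta\ge324\|E\|_\Omega$ in which every call to Peel succeeds. Its output satisfies $\|X-M\|_F\le\delta/4$.

*Proof.* *The trimmed residual is accurate.* Take $w$ from Lemma 4(3). Since $\kappa\le\mu r$, we have $\|w\|\le3K\rho\delta$. By Lemma 4(1) and 4(2), $\Delta\in7\rho\delta\mathcal Z\subseteq3K\rho\delta\mathcal Z$. Therefore $\operatorname{ex}(\Delta,w)\in3K\rho\delta\mathcal Z_+$. By (4) and (9),
$$\|\operatorname{ex}(\Delta,w)\|_\Omega\le\tfrac54\max\{\delta/K,\ 3K\rho\delta\tau\}=\frac{5\delta}{4K}.$$
Moreover,
$$\sqrt{k/p}\,\|w\|\le\sqrt{cd/\kappa}\cdot3K\delta\sqrt{\kappa/d}=3K\sqrt c\,\delta.$$
Each of the three terms in Lemma 8 is thus at most $\delta/108$, and
$$\|R-\Delta\|_\Omega\le\delta/36.\tag{10}$$

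*The CG steps fit the trimmed residual.* Let $f(D)=\|D-R\|_\Omega^2$, so that $\nabla f(D_t)=-\frac2pG_t$. All $W_t$ and $D_t$ belong to $\mathcal K_\Lambda$. By Lemma 4(2) and Lemma 6,
$$\|W_t-D_t\|_\Omega\le14\Lambda\rho\delta\cdot3\sqrt{2d}\le b:=60\Lambda\sqrt{\mu r}\,\delta.$$
Lemma 7 and the choice of $A_t,B_t$ give $G_t\bullet W_t\ge G_t\bullet Z$ for every $Z\in\mathcal K_1$. In particular this holds for $Z=\Delta$.

Set $h_t=f(D_t)-f(\Delta)$ and $\eta_t=2/(t+1)$. Expanding the square and using the convexity of $f$,
$$h_{t+1}\le h_t+\eta_t\nabla f(D_t)\bullet(\Delta-D_t)+\eta_t^2b^2\le(1-\eta_t)h_t+\eta_t^2b^2.$$
Since $\eta_1=1$, induction gives $h_t\le4b^2/(t+1)$ for $t\ge2$. By the choice of $N$, we have $h_{N+1}\le(\delta/36)^2$. Together with (10), this yields $\|D_{N+1}-R\|_\Omega\le\delta/18$, and hence
$$\|D_{N+1}-\Delta\|_\Omega\le\delta/12.$$

*The fit extends to the unobserved entries.* By Lemma 4, $D_{N+1}-\Delta\in14\Lambda\rho\delta\mathcal Z$. By (4) and (9),
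$$\|\tilde X+D_{N+1}-M\|_F=\|D_{N+1}-\Delta\|_F\le\max\{\sqrt2\,\delta/12,\ 14\Lambda\rho\delta\tau\}\le\delta/8.$$
Since $M$ has rank $r$, the new $X$ is at least as close to $\tilde X+D_{N+1}$ as $M$ is. The triangle inequality gives $\|X-M\|_F\le\delta/4$. ∎

### 4.5 Proof of Theorem 1

Condition on the event of Lemma 6, which does not involve $S$, $E$, $\theta$ or $\epsilon$. The algorithm runs $n_0=\lceil\log_2(\theta/\epsilon)\rceil$ epochs. Run each call to Peel with fresh randomness and $\beta=d^{-10}/(n_0N)$. All calls then succeed with probability at least $1-d^{-10}$.

The first epoch is valid because $\|M\|_F\le\theta$. Every executed epoch has $\delta>2\epsilon\ge400\|E\|_\Omega$. By Lemma 9, the inequality $\|X-M\|_F\le\delta/2$ is preserved when $\delta$ is halved. At termination $\delta\le2\epsilon$, so $\|X-M\|_F\le\epsilon$. The number of CG steps is $n_0N=O(\mu rL^4\log(\theta/\epsilon))$.

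It remains to bound the cost of an epoch. We have $|\Omega|\le2pd^2$. We store $D_t$ in factored form, together with its entries on $\Omega$.

- **Flattening.** By Lemma 3 there are $O((\mu r)^4)$ rounds. Each uses $\tilde O(dr^4)$ operations and one semidefinite program of order at most $r^2$. Its objective matrix has trace at most $(\mu r)^2$, and the required additive accuracy is $\kappa\ge1$. The total cost is $\tilde O(d\cdot\mathrm{poly}(\mu r))$.

- **Trimming.** Evaluating and sorting the residuals costs $\tilde O(|\Omega|r)$.

- **Linear optimization over $\mathcal D$.** Introduce a multiplier $\nu\ge0$ for the constraint $\|A\Sigma\|_F^2\le\delta^2$. The problem separates by rows. For a row $g_i$ of the objective, the optimal row is $(\nu\Sigma^2+\nu_iI)^{-1}g_i/2$, or zero if $g_i=0$, where the multiplier $\nu_i\ge0$ is determined by a monotone scalar equation. The resulting $\|A\Sigma\|_F$ is monotone in $\nu$, which determines $\nu$. The cost is $\tilde O(dr)$.

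- **CG steps.** Computing $G_t\tilde V$ and $G_t^\top\tilde U$, running Peel, and evaluating $W_t$ on $\Omega$ cost $\tilde O(pd^2r)$. The $N$ steps therefore cost $\tilde O(pd^2\mu r^2)$.

- **Truncation.** The matrix $\tilde X+D_{N+1}$ is the sum of a matrix of rank at most $2r$ and $N$ scaled outputs of Peel. It has a factorization of width $\tilde O(\mu r)$, so its SVD costs $\tilde O(d\mu^2r^2)$.

Summing over the epochs gives the stated running time. ∎

## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.

[2] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[3] J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[4] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 2009.

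[5] E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Transactions on Information Theory*, 2010.

[6] Y. Chen. Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 2015.

[7] Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Transactions on Information Theory*, 2013.

[8] Y. Cherapanamjeri, K. Gupta and P. Jain. Nearly-optimal robust matrix completion. *ICML*, 2017. arXiv:1606.07315.

[9] I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.

[10] Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

[11] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

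[12] D. Garber. Faster projection-free convex optimization over the spectrahedron. arXiv:1605.06203, 2016.

[13] D. Garber. A randomized linearly convergent Frank-Wolfe-type method for smooth convex minimization over the spectrahedron. arXiv:2503.01441, 2025.

[14] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

[15] D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 2016.

[16] D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 2011.

[17] M. Jaggi and M. Sulovský. A simple algorithm for nuclear norm regularized problems. *ICML*, 2010.

[18] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023. arXiv:2308.03661.

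[19] P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[20] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[21] X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constructive Approximation*, 2013.

[22] C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

[23] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 2012.

[24] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

[25] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

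[27] X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NeurIPS*, 2016.

[28] Optimal sampling and nonconvex recovery for matrix completion. Preprint, arXiv:2612.47139.
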